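# Worst-Case Cost of Uncertainty Quantification for Exact Prior-Data Fitted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior-data fitted network (PFN) returns a posterior predictive distribution, but not the posterior of a conditional mean, probability or quantile. We ask how many calls to the network are needed, in the worst case, to draw from such a posterior. We assume that the network is exactly Bayesian, that labels lie in $[0,1]$, and that the posterior of the summary is supported in an interval of known length $\sigma$. For quantiles we also assume density bounds above a small resolution.

To reach Wasserstein error $\delta\sigma$, every algorithm needs $\sigma^{-1+O(\delta)}$ calls. A new sampler needs only $e^{O(1/\delta)}/\sigma$ calls, whereas ordinary forward sampling needs order $(\delta\sigma)^{-2}$. For $\sigma=1$, the minimax error with $N$ calls has exact order $(N\log N)^{-1/2}$, and $N$ rounds of polynomially many parallel calls do no better. The hard examples use labels of high precision.

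## 1 Introduction

Prior-data fitted networks are pre-trained to approximate the posterior predictive distribution (PPD) of a Bayesian model (Müller et al., 2022). One forward pass gives point estimates of conditional means and quantiles. It does not say how uncertain these estimates are.

Martingale posteriors (Fong et al., 2023) supply this information by repeatedly simulating a label and appending it to the context. Nagler and Rügamer (2025) observe that $N$ such steps with a transformer cost $\Omega(N^3)$ operations. Their approximate martingale posterior (AMP) works at one feature value, calls the network once, and continues with copula updates. Its contraction scale is set in advance by a learning rate.

This leaves a wide gap between one call and a full rollout. If the scale is known, one might hope that a few well-chosen calls would recover the network's own posterior. We show that this is false in the worst case, even for a network that makes no errors. We also show that a full rollout is wasteful: at fixed relative accuracy, the square root of its length suffices.

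**Our contributions.** All results concern exact PFNs with labels in $[0,1]$. They are worst-case over the posteriors of known width $\sigma$ defined in Section 2.3.

1. We prove a lower bound for all adaptive algorithms, even when they submit arbitrary pseudo-labels and receive the entire PPD.
2. We give a sampler that feeds the network a deliberately biased selection of its own simulated labels. It reaches any fixed relative accuracy with $O(1/\sigma)$ calls.
3. We determine the minimax error up to constants when $N\le\sigma^{-1+\gamma}$ or $N\ge\sigma^{-1-\gamma}$, for any fixed $\gamma\in(0,1)$. In between, the bounds differ by at most a factor of order $\log N$.
4. In the same two ranges, polynomial parallelism does not improve the rate. Neither does any other way of spending a budget of $N^3$ at quadratic cost per call.

**Related work.** Ng et al. (2025) run full rollouts with TabPFN, and Fortini et al. (2026) use a Gaussian approximation. Johnson et al. (2024) and Strebl and Jahn (2026) obtain second moments from the response to one additional label. It is known that a single predictive does not identify the posterior (Nagler and Rügamer, 2025; Polson and Zantedeschi, 2026). We know of no earlier minimax rate for drawing a scalar summary through many adaptive calls.

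Related oracles have been studied for sampling an entire vector. For $N$ coordinates and exact conditional marginals, Anari et al. (2024) prove a $\widetilde\Omega(N^{1/3})$ round lower bound. Anari et al. (2025) achieve $\widetilde O(N^{1/2})$ rounds for alphabets of polynomial size. Chen et al. (2025) use Reed–Solomon codes against such oracles. The lower bounds of Xun and Price (2026), Kou and Wang (2026) and Chen and Wang (2026) use oracles that make errors. Our target is one number, and our oracle is exact.

Our logarithmic factors come from moment matching, as in the estimation of binomial mixtures (Tian et al., 2017; Han et al., 2018; Vinayak et al., 2019). Those lower bounds concern random samples and do not apply to exact predictive probabilities. We also borrow secret sharing (Shamir, 1979) and the idea behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012).

## 2 Background

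### 2.1 Prior-data fitted networks

Fix training data $\mathcal D_n$ and a feature value $x$. Let $F$ be the conditional law of the label at $x$, with density $f$ on $[0,1]$. Let $\Pi$ be the posterior of $F$ given $\mathcal D_n$.

A *call* appends a context $S=(y_1,\dots,y_k)$ of pseudo-labels at $x$. An *exact* PFN returns the whole distribution

$$
P(\cdot\mid S)=\frac{\int F(\cdot)\prod_j f(y_j)\,\Pi(dF)}{\int\prod_j f(y_j)\,\Pi(dF)}.
$$

The denominator is positive for every context in our hard examples, and almost surely for the contexts our algorithm submits.

The summary $\theta(F)$ is the mean, a probability $F([0,y_0])$, or the $\tau$-quantile, for fixed $y_0,\tau\in(0,1)$. Constants $c,C>0$ depend only on this choice and may change between occurrences.

### 2.2 Martingale posteriors

Forward sampling draws $Y_{i+1}\sim P(\cdot\mid Y_{1:i})$ and evaluates $\theta$ at the empirical distribution of $Y_{1:N}$. The sequence has the same law as an iid sample from a random $F\sim\Pi$. The output fluctuates on the scale $N^{-1/2}$ even when $\Pi$ is a point mass at the uniform law. Error $\delta\sigma$ therefore takes order $(\delta\sigma)^{-2}$ calls.

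### 2.3 Samplers and their error

For $\sigma,\kappa\in(0,1]$, let $\mathcal P(\sigma,\kappa)$ consist of the posteriors under which, almost surely:

- **(i)** $\theta(F)$ lies in a closed interval of length $\sigma$ that depends only on $\Pi$;
- **(ii)** $|I|/2\le F(I)\le 2|I|$ for every interval $I\subseteq[0,1]$ of length $|I|\ge\kappa$.

Our upper bound uses (ii) only for quantiles.

A *sampler* is a randomized algorithm that knows $\sigma$ and $\kappa$, accesses $\Pi$ through calls, and returns $\widehat\theta$. Its other computations are free. Its error is

$$
\operatorname{err}(\Pi)=W_1\big(\operatorname{Law}(\widehat\theta),\operatorname{Law}_\Pi(\theta(F))\big),
$$

where $W_1$ is the Wasserstein distance. Let $R(N,\sigma)$ be the minimax error over $\mathcal P(\sigma,\sigma/N)$ among samplers making at most $N$ calls.

An *$(N,q)$-sampler* makes at most $q$ calls, in adaptively chosen batches, and at most $N$ of its batches contain a context longer than $N$. This includes every sampler with $N$ rounds and $q$ calls in total.

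## 3 The cost of a posterior draw

### 3.1 A lower bound for all samplers

**Theorem 3.1.** *Let $2\le N\le q$ and $\sigma,\kappa\in(0,1]$, and put*

$$
\Lambda=1+\frac{\log q}{\log\big(2+1/(\sigma N)\big)}.
$$

*For every $(N,q)$-sampler there is a $\Pi\in\mathcal P(\sigma,\kappa)$, supported on finitely many histograms, such that*

$$
\operatorname{err}(\Pi)\ge c\min\left\{\frac{\sigma}{\Lambda},\ \frac1{\sqrt{N\Lambda}}\right\}.
$$

The proof is in Appendix A. We start with two laws for $\theta$ whose low moments agree. The fine digits of the labels carry shares of a sequence of keys, which makes long contexts uninformative unless they are built one round at a time.

The main difficulty is that short contexts still give slightly different answers under the two laws, and an exact oracle exposes any difference. We therefore perturb the posterior itself at random. Whichever calls are made, a small shift of this perturbation reproduces the difference exactly.

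Access to other rows or features does not help in the worst case. If $x$ is not a training feature, take a prior that draws the conditional law at $x$ from $\Pi$ and fixes it everywhere else.

### 3.2 A sampler based on tilted contexts

For $z\in[-1,2]$, define $a_z(y)\in[1/2,3/2]$ as

$$
1+\frac{z-y}{4},\qquad 1+\frac{z-\mathbf 1\{y\le y_0\}}4,\qquad 1+\frac{\mathbf 1\{y\le z\}-\tau}4
$$

for the mean, probability and quantile, respectively. Put $V=\int a_z\,dF$. The sign of $V-1$ indicates on which side of $z$ the summary lies.

Suppose we keep each simulated label $y$ with probability $a_z(y)/2$. The network does not know about this selection, so $l$ retained labels tilt its posterior by $V^l$. When $V-1$ is of order $\sigma$, the tilt becomes substantial at $l\approx1/\sigma$. The answers then yield moments of $V$. The labels also carry other information about $F$, which we control by starting the selection at a random time.

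Set

$$
w=\min\Big\{\sigma,3\sqrt{\tfrac{\log N}{N}}\Big\},\quad L=\log(wN),\quad J=\lfloor c_0L\rfloor,\quad h=\lceil 1/w\rceil,\quad t=Jh,\quad K=\Big\lfloor\frac N{24t}\Big\rfloor.
$$

Appendix B fixes a small constant $c_0$, a large constant $L_0$, and a polynomial $p_J(u)=\sum_{i=0}^Jb_iu^i$ that approximates $\mathbf 1\{u\ge1\}$.

**Algorithm 1 (Tilted martingale posterior).** If $L<L_0$, return $\theta(P(\cdot\mid\varnothing))$. Otherwise:

1. If $w=\sigma$, set $n_0=0$ and $z_0=\theta(P(\cdot\mid\varnothing))$. If $w<\sigma$, draw $n_0=\lfloor N/3\rfloor$ forward samples and let $z_0$ be their empirical summary.
2. Draw $k$ uniformly from $\{0,\dots,K-1\}$. Continue forward sampling to obtain $S=Y_{1:n_0+8tk}$ and a pool of $8t$ further labels.
3. For $j=-J,\dots,J$, with $z_j=z_0+jw/J$:
   - Keep each pool label $y$ independently with probability $a_{z_j}(y)/2$. If fewer than $t$ remain, set $\widehat H_j=0$ and go to the next $j$. Otherwise call the first $t$ of them $T_{1:t}$.
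   - Compute $\rho_l=\int a_{z_j}(y)\,P(dy\mid S,T_{1:l})$ for $0\le l<t$.
   - Let $\widehat H_j$ be $\sum_{i=0}^Jb_i\prod_{l<ih}\rho_l$, clipped to $[0,1]$.
4. Draw $U$ uniformly from $(0,1)$ and return $\widehat\theta=z_0-w+(w/J)\,\#\{j:\widehat H_j<U\}$.

**Theorem 3.2.** *Let $N\ge2$ and $\Pi\in\mathcal P(\sigma,\sigma/N)$. Algorithm 1 makes at most $N$ calls, each with at most $N$ pseudo-labels, and*

$$
\operatorname{err}(\Pi)\le C\min\left\{\frac{\sigma}{\log(2+\sigma N)},\ \frac1{\sqrt{N\log N}}\right\}.
$$

The proof is in Appendix B.

### 3.3 The role of $\sigma$

**Corollary 3.3.** *Let $N\ge2$ and fix $\gamma\in(0,1)$. With constants that also depend on $\gamma$,*

$$
R(N,\sigma)\asymp
\begin{cases}
\sigma, & N\le\sigma^{-1+\gamma},\\[2pt]
\min\{\sigma/\log N,\ (N\log N)^{-1/2}\}, & N\ge\sigma^{-1-\gamma}.
\end{cases}
$$

*For $\delta\in(0,1)$, the bound $R(N,\sigma)\le\delta\sigma$ holds if $N\ge e^{C/\delta}/\sigma$, and only if $N\ge\sigma^{-1+C\delta}$.*

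*Proof.* Apply both theorems, with $q=N$. In the first range $\Lambda\le1+1/\gamma$. In the second, $\log(2+\sigma N)\asymp\log N\asymp\Lambda$. The sufficient condition follows from Theorem 3.2.

For the necessary condition we may assume $\sigma N<1$. Theorem 3.1 then gives

$$
\delta\ge \frac c\Lambda\ge c\,\frac{\log(1/(\sigma N))}{\log(1/\sigma)},
$$

which rearranges to the claim. ∎

Nagler and Rügamer (2025) use the scale $n^{1/2-\beta}$, where $\beta$ is their learning rate exponent. With this value of $\sigma$, the transition occurs at about $n^{\beta-1/2}$ calls, whereas forward sampling needs order $n^{2\beta-1}$.

In particular, consider a hybrid that runs the PFN for $\sigma^{-1+\gamma}$ steps and then switches to surrogate updates. Whatever the surrogate and its tuning, the worst-case error is at least of order $\sigma$. A point estimate already achieves that order.

### 3.4 Computation

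**Corollary 3.4.** *The lower bounds in the display of Corollary 3.3 also hold for:*

- *(a) samplers with $N$ rounds of at most $N^B$ calls each, with constants depending on $B$;*
- *(b) samplers of total cost at most $N^3$, if a call with $k$ pseudo-labels costs at least $(1+k)^2$.*

*Proof.* These are $(N,N^{B+1})$-samplers and $(N,N^3)$-samplers, respectively. Thus $\Lambda$ changes by a bounded factor. ∎

For $\sigma=1$, error $\varepsilon$ therefore takes $\Theta(\varepsilon^{-2}/\log(1/\varepsilon))$ calls. At cost $(1+k)^2$ per call, the optimal total cost is of the order of the cube of this number. In this cost model, the cubic growth that motivated AMP cannot be avoided by any sampler of the network's posterior.

## 4 Discussion

For an exact PFN, resolving a posterior of known width $\sigma$ takes about $1/\sigma$ calls in the worst case. A method that is polynomially cheaper must rely on further assumptions about the posterior, or target a different one. AMP targets a surrogate posterior, and our results do not contradict its observed frequentist coverage.

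**Limitations.** A gap of at most order $\log N$ remains when $N=\sigma^{-1+o(1)}$. The hard examples use at least order $N$ bits of each label. We do not claim the lower bound for a fixed number of output bins, for smooth densities, or for a particular trained network. Corollary 3.4(b) does not cover architectures that reuse computation between calls, although part (a) does.

Algorithm 1 needs an upper bound on the posterior width and an exactly Bayesian predictive. Trained transformers can violate the latter condition (Falck et al., 2024). We have not optimized its constants or tested it numerically.

## A Proof of Theorem 3.1

The notation in this appendix is independent of that of Algorithm 1. For a large absolute constant $A\ge2$, put

$$
D=2N+1,\quad K=2q,\quad J=\lceil A\Lambda\rceil,\quad w=\tfrac1{100}\min\{\sigma,\sqrt{J/N}\},\quad \varepsilon=w/J.
$$

It suffices to find a posterior on which the error is at least $c\varepsilon$.

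### A.1 Moment matching

For $i\in\mathcal I=\{-1,0,\dots,J+1\}$, define

$$
x_i=i\varepsilon,\qquad \vartheta_i=\frac{1+\tanh x_i}2,\qquad \Delta_i=(-1)^i\binom Ji2^{-J},
$$

where $\Delta_{-1}=\Delta_{J+1}=0$. Let $p>K$ be a large prime and $m_i=\lfloor p\vartheta_i\rfloor$. Using falling factorials, define vectors in $\mathbb R^{\mathcal I}$ by

$$
\ell_{s,t}(i)=2^{s+t}\frac{(m_i)_s(p-m_i)_t}{(p)_{s+t}}.
$$

They satisfy

$$
2\ell_{s,t}=\ell_{s+1,t}+\ell_{s,t+1}.\tag{1}
$$

**Lemma A.1.** *For every $B>0$ there is an $A$, depending only on $B$, with the following property. For all sufficiently large $p$ there are vectors $G_{s,t}\in\mathbb R^{\mathcal I}$, $0\le s,t\le D$, such that $\|G_{s,t}\|_1\le(qJ)^{-B}$ and*

$$
\langle G_{s,t},\ell\rangle=\langle\Delta,\ell\rangle\quad\text{for }\ell\in\{\ell_{s,t},\ell_{s+1,t},\ell_{s,t+1}\}.
$$

*Proof.* By (1), it suffices to solve the last two equations. We first work with the limit as $p\to\infty$,

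$$
\ell_{s,t}(i)=e^{\lambda x_i}\operatorname{sech}^{s+t}(x_i),\qquad\lambda=s-t.
$$

All vectors involved have $s+t\le M:=6N$.

Let $T$ be a sum of $s+t$ independent hyperbolic secant variables. Its characteristic function is $\operatorname{sech}^{s+t}$, and $\mathbb Ee^{uT}=\sec^{s+t}u\le e^{Mu^2}$ for $|u|\le1$. The binomial theorem gives

$$
\langle\Delta,\ell_{s,t}\rangle=2^{-J}\,\mathbb E\big(1-e^{(\lambda+\mathrm iT)\varepsilon}\big)^J.
$$

Moreover,

$$
\big|1-e^{(\lambda+\mathrm iT)\varepsilon}\big|\le\max\{1,e^{\lambda\varepsilon}\}\,\big(\min\{1,M\varepsilon\}+\varepsilon|T|\big).
$$

We bound the last factor in two ways:

$$
\mathbb E(1+\varepsilon|T|)^J\le\mathbb Ee^{w|T|}\le2e^{Mw^2},
$$

$$
\mathbb E(M\varepsilon+\varepsilon|T|)^J\le(M\varepsilon)^JJ!\,\mathbb Ee^{1+|T|/M}\le6(Mw)^J.
$$

Together these give

$$
|\langle\Delta,\ell_{s,t}\rangle|\le6\cdot2^{-J}e^{Mw^2}\min\{1,Mw\}^J\max\{1,e^{\lambda w}\}.\tag{2}
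$$

Let $G_{s,t}$ be supported on $\{-1,0\}$ if $\lambda\le0$, and on $\{J,J+1\}$ otherwise. At both support points,

$$
\ell_{s,t}(i)\ge e^{-2Mw^2}\max\{1,e^{\lambda w}\}.
$$

In the unknowns $G_{s,t}(i)\ell_{s,t}(i)$, the two equations have coefficients $1\pm\tanh x_i$ and a determinant of modulus at least $\varepsilon$. Cramer's rule and (2), applied with $\lambda\pm1$, yield

$$
\|G_{s,t}\|_1\le C\varepsilon^{-1}2^{-J}e^{3Mw^2}\min\{1,Mw\}^J\le CJN\alpha^{J-1},
\qquad \alpha=\tfrac23\min\{1,\sigma N\}.
$$

Here we used $e^{3Mw^2}\le(4/3)^J$, $Mw\le\sigma N$ and $\varepsilon^{-1}\min\{1,Mw\}\le JM$.

Since $\log(1/\alpha)\ge c\log(2+1/(\sigma N))$ and $J\ge A\Lambda\ge2$, we have

$$
\alpha^{J-1}\le\alpha^{J/4}\alpha^{J/4}\le q^{-cA}(2/3)^{J/4}.
$$

As $2\le N\le q$, a large $A$ makes the norm smaller than $\frac12(qJ)^{-B}$. The finitely many linear systems are nonsingular, so their solutions for finite $p$ converge to those just constructed. ∎

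### A.2 The hard posteriors

**Labels.** Divide each half of $[0,1]$ into $Q$ equal blocks. Divide each block into $p^{D+1}$ equal cells, indexed by $\mathbb F_p^{D+1}$. The *symbol* of a label consists of its *class* $e$, which is $0$ on the left half and $1$ on the right, followed by its cell index.

**Label distributions.** Fix keys $r_1,\dots,r_D\in\mathbb F_p$ and write $[K]=\{1,\dots,K\}$. Given $i\in\mathcal I$ and $\xi=(\xi^1,\xi^0)\in[K]^D\times[K]^D$, draw independently:

- a uniform function $b:\mathbb F_p\to\{0,1\}$ with exactly $m_i$ ones;
- for $e\in\{0,1\}$ and $1\le l\le D$, a uniform polynomial $g_l^e$ over $\mathbb F_p$ of degree less than $l$ whose coefficient of $X^{l-1}$ is $r_l+\xi^e_l$.

Let $F$ be uniform on the labels whose symbol is one of

$$
\big(b(u),\,u,\,g_1^{b(u)}(u),\dots,g_D^{b(u)}(u)\big),\qquad u\in\mathbb F_p.
$$

Its density is $2p^D$ on this set. Write $\Gamma_{i,\xi}$ for the law of $F$.

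**Weights.** Let $\nu\in\{-1,1\}$. Draw independent variables $Z(i,v^1,v^0)\sim\mathcal N(0,\eta^2)$, indexed by $i\in\mathcal I$ and words $v^1,v^0$ over $[K]$ of length at most $D$. Set

$$
\omega(i,\xi)=|\Delta_i|+\frac1{|\mathcal I|}+\nu\Delta_i+(\Sigma Z)(i,\xi),
\qquad
(\Sigma Z)(i,\xi)=\sum_{s,t=0}^DZ(i,\xi^1_{1:s},\xi^0_{1:t}).
$$

Let $\mathcal E$ be the event that $|\Sigma Z|\le1/(20|\mathcal I|)$ everywhere. A union bound gives

$$
\Pr(\mathcal E^c)\le2|\mathcal I|K^{2D}\exp\Big(-\frac1{800|\mathcal I|^2(D+1)^2\eta^2}\Big)\le\frac1{100}
$$

if $\eta=(qJ)^{-B_0}$ for a large absolute constant $B_0$. By Lemma A.1, we can then fix $A$ so that

$$
36q^2(D+1)^2\max_{s,t}\|G_{s,t}\|_1\le\eta/100.\tag{3}
$$

On $\mathcal E$ all weights are positive. Define $\Pi$ by normalizing

$$
\delta_{\mathrm{Unif}[0,1]}+\sum_{i\in\mathcal I}\mathbb E_\xi\big[\omega(i,\xi)\,\Gamma_{i,\xi}\big],\tag{4}
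$$

where $\xi$ is uniform. Each choice of $(\nu,r,Z)$ with $Z\in\mathcal E$ gives one fixed posterior. We draw the keys $r$ uniformly and independently of $Z$.

**Membership in the class.** Let $F_\vartheta$ have density $2(1-\vartheta)$ on the left half and $2\vartheta$ on the right. On $[0.45,0.55]$, the map $\vartheta\mapsto\theta(F_\vartheta)$ is monotone, with absolute slope between $c$ and $2$. Indeed, the slope is $1/2$ for the mean and $-2\min\{y_0,1-y_0\}$ for the probability. For the quantile it is $2\min\{\theta,1-\theta\}$ divided by the density at $\theta$.

The points $\theta_i=\theta(F_{\vartheta_i})$ are therefore $c\varepsilon$-separated and span at most $3w<\sigma$. The uniform law has summary $\theta_0$.

A draw from $\Gamma_{i,\xi}$ gives every block the same mass as $F_{m_i/p}$ does. For large $p$ and $Q$, it satisfies (ii), and its summary is uniformly as close to $\theta_i$ as we wish. Hence $\Pi\in\mathcal P(\sigma,\kappa)$.

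**Separation.** It follows that there is a $C/\varepsilon$-Lipschitz function $\varphi:\mathbb R\to[-1,1]$ that equals $(-1)^i$ at $\theta_i$ and at all summaries arising from index $i$.

If $Z=0$, the measure (4) has mass $3$, and $\int\varphi(\theta(F))\,d\Pi=\mu+\nu/3$ for a number $\mu$ that does not depend on $\nu$ or $r$. On $\mathcal E$, the perturbation has total absolute mass at most $1/20$. Thus

$$
\Big|\int\varphi(\theta(F))\,\Pi(dF)-\mu-\frac\nu3\Big|\le\frac{2/20}{3-1/20}<\frac1{25}.\tag{5}
$$

### A.3 What a call reveals

Let $\mathsf m(S)$ be the integral of $\prod_jf(y_j)$ against (4). The answer to $S$ has density $\mathsf m(S,y)/\mathsf m(S)$.

Suppose $S$ contains $s$ distinct symbols of class 1 and $t$ of class 0. Its *depth* is $\max\{s,t\}$. Call $S$ *valid* if both of the following hold:

- Its distinct symbols have distinct coordinates $u$.
- For each class with $k$ distinct symbols, and each $l\le\min\{k,D\}$, the values in the $l$-th polynomial coordinate are interpolated by a polynomial of degree less than $l$ whose $X^{l-1}$-coefficient lies in $r_l+[K]$.

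If $S$ is invalid, so are its extensions. Only the uniform law then contributes to $\mathsf m$, and the answer is uniform.

If $S$ is valid and has depth at most $D$, the interpolating polynomials are unique. Subtracting the keys from their $X^{l-1}$-coefficients gives words $v^1\in[K]^s$ and $v^0\in[K]^t$.

Under $\Gamma_{i,\xi}$, the function $b$ takes the prescribed values with probability $2^{-s-t}\ell_{s,t}(i)$. The polynomial $g_l^1$ takes its prescribed values with probability $p^{-(l-1)}\mathbf 1\{\xi^1_l=v^1_l\}$ if $l\le s$, and with probability $p^{-s}$ if $l>s$. The analogous statement holds in class 0. Therefore

$$
\mathsf m(S)=1+C_{|S|,s,t}\,W(v^1,v^0),
$$

where $C_{|S|,s,t}$ does not depend on $(\nu,r,Z)$, and

$$
W(v^1,v^0)=\sum_i\ell_{s,t}(i)\,\mathbb E_\xi\big[\omega(i,\xi)\mid\xi^1_{1:s}=v^1,\ \xi^0_{1:t}=v^0\big].\tag{6}
$$

Now let $S$ have depth $k<D$. One more label either makes $S$ invalid, leaves its words unchanged, or adds a letter to one word. The answer is thus determined by $S$, the keys $r_1,\dots,r_{k+1}$, and the numbers

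$$
W(v^1a,v^0),\qquad W(v^1,v^0a),\qquad a\in[K].\tag{7}
$$

We need not list $W(v^1,v^0)$, because by (1) it is their average.

**A truncated run.** Call a batch *long* if it contains a context longer than $N$. In the truncated run, every context of depth greater than $N+j$ in the $j$-th long batch receives the uniform answer. All other contexts are answered by the formulas above. Outside $\mathcal E$ these formulas may fail to give a density, in which case the run stops with output $0$.

By induction, the contexts in the $j$-th long batch depend on the keys only through $r_1,\dots,r_{N+j}$. Validity at a greater depth confines the independent key $r_{N+j+1}$ to a set of size $K$. This key exists because $j\le N$.

The probability that truncation ever affects a valid context is therefore at most $NqK/p$. We take $p$ large enough that this is at most $1/100$. Outside this event and $\mathcal E^c$, the truncated and true runs coincide.

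### A.4 Hiding the sign

We use a standard fact about adaptive Gaussian measurements.

**Lemma A.2.** *Let $Z\sim\mathcal N(0,\eta^2I)$. Suppose a deterministic procedure adaptively chooses a bounded number of pairs $(d_j,c_j)$ from a finite set and observes $\langle d_j,Z\rangle+\nu c_j$. Assume that for every run there is a vector $z$ with $\|z\|_2\le\delta$ and $\langle d_j,z\rangle=c_j$ for all $j$. Then the transcript laws under $\nu=\pm1$ have total variation distance at most $\delta/\eta$.*

*Proof.* Apply Gram–Schmidt to the $d_j$ as they arrive. Apply the same linear operations to the $c_j$ and to the observations. If a residual vector is zero, the existence of $z$ forces the residual $c_j$ to vanish, so that observation is redundant.

Given the past, each remaining observation is $\mathcal N(\nu\widetilde c_j,\eta^2)$, where $\widetilde c_j=\langle\widetilde d_j,z\rangle$ and the $\widetilde d_j$ are orthonormal. Bessel's inequality gives $\sum_j\widetilde c_j^{\,2}\le\delta^2$ on every run. By the chain rule, the Kullback–Leibler divergence is at most $2\delta^2/\eta^2$. Pinsker's inequality completes the proof. ∎

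Condition on the keys and on the sampler's randomness. Up to known constants, the values (7) used in the truncated run are observations of this type. By (6), the coefficient of $\nu$ in $W(v^1,v^0)$ is $\langle\Delta,\ell_{s,t}\rangle$. We now construct $z$ for a given run.

Fix a class. Let $\mathcal T$ consist of the empty word and all prefixes of that class's words in the valid, untruncated calls. These words have length less than $D$, and there are at most $q$ of each length. For $v\in\mathcal T$, let $\pi(v)\le q/K=1/2$ be the fraction of its one-letter extensions that lie in $\mathcal T$.

Define functions on $[K]^D$ by $h_0=1$, $h_{D+1}=0$, and

$$
h_s(\xi)=\mathbf 1\{\xi_{1:s-1}\in\mathcal T\}\,\frac{\mathbf 1\{\xi_{1:s}\in\mathcal T\}-\pi(\xi_{1:s-1})}{1-\pi(\xi_{1:s-1})},\qquad1\le s\le D.
$$

Put $\chi_s=h_s-h_{s+1}$ for $0\le s\le D$.

For $s\ge1$, the function $h_s$ has conditional mean zero given $\xi_{1:s-1}$, and it equals one when $\xi_{1:s}\in\mathcal T$. For $v\in\mathcal T$ of length $s$ and $a\in[K]$, it follows that

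$$
\begin{aligned}
\mathbb E[\chi_{s'}\mid\xi_{1:s}=v]&=\mathbf 1\{s'=s\},\\
\mathbb E[\chi_{s'}\mid\xi_{1:s+1}=va]&=(1-\lambda)\mathbf 1\{s'=s\}+\lambda\mathbf 1\{s'=s+1\},
\end{aligned}\tag{8}
$$

where $\lambda$ is the value of $h_{s+1}$ on words starting with $va$.

Each $h_s$ is a linear combination of prefix indicators whose coefficients have absolute sum at most $3q$. Carry out the construction for both classes. Expanding in products of prefix indicators gives a vector $z$ such that

$$
(\Sigma z)(i,\xi)=\sum_{s,t=0}^DG_{s,t}(i)\,\chi^1_s(\xi^1)\,\chi^0_t(\xi^0).
$$

By (3), $\|z\|_2\le\|z\|_1\le\eta/100$.

Consider an observed value $W(v^1a,v^0)$, where $v^1$ and $v^0$ have lengths $s$ and $t$. By (8), its linear part in $Z$, evaluated at $z$, is

$$
\big\langle(1-\lambda)G_{s,t}+\lambda G_{s+1,t},\ \ell_{s+1,t}\big\rangle=\langle\Delta,\ell_{s+1,t}\rangle.
$$

The equality is Lemma A.1, applied to both vectors. The values $W(v^1,v^0a)$ are handled in the same way.

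Lemma A.2 now shows that the truncated outputs under $\nu=\pm1$ are within $1/100$ in total variation. This remains true after averaging over the keys and the sampler's randomness.

### A.5 Conclusion

Suppose the sampler has error at most $e_*$ on every constructed posterior. Let $\widetilde\theta$ be its truncated output. By (5), and allowing for the two exceptional events of probability at most $1/100$ each,

$$
\Big|\mathbb E_\nu\varphi(\widetilde\theta)-\mu-\frac\nu3\Big|\le\frac1{25}+\frac4{100}+\frac{Ce_*}\varepsilon.
$$

By Section A.4, the two expectations differ by at most $2/100$. Thus $2/3\le0.18+2Ce_*/\varepsilon$, which gives $e_*\ge c\varepsilon$. ∎

## B Proof of Theorem 3.2

The map $u\mapsto u/\log(2+uN)$ is increasing. It therefore suffices to bound the error by $Cw/\log(2+wN)$.

The summary of $P(\cdot\mid\varnothing)$ lies in the interval from (i), so returning it has error at most $\sigma$. If $L<L_0$, then either $w=\sigma$, or $N$ is bounded and $w\ge c$. Both cases give the claim.

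From now on $L\ge L_0$. We choose $c_0\le1/120$ first, and then $L_0$ large. The constants $C$ in exponents below depend on neither. Since $h\le2/w$ and $N\ge wN=e^L$, a large $L_0$ ensures

$$
J\ge\max\{1,c_0L/2\},\qquad K\ge e^{L/2},\qquad t\ge2L,\qquad(2J+1)t\le N/3.
$$

Steps 1 and 2 use at most $2N/3$ calls, so the bounds on calls and context lengths hold. We also have $w/J\ge\kappa:=\sigma/N$.

### B.1 Localization

Realize the forward samples as an infinite iid sequence from $F\sim\Pi$. Write $\theta=\theta(F)$ and $\zeta=\max\{1,|\theta-z_0|/w\}$. Then

$$
\Pr(\zeta>u)\le2e^{-uL},\qquad u\ge1.\tag{9}
$$

This is trivial if $w=\sigma$. Otherwise $n_0\ge N/4$. Hoeffding's inequality given $F$, together with (ii) for quantiles, bounds the probability by $2e^{-n_0u^2w^2/2}\le2N^{-u^2}$.

Fix $j$ and let $V=\int a_{z_j}\,dF$. The definition of $a_z$ and (ii) give

$$
|V-1|\le\max\{|z_j-\theta|,\kappa\}\le2w\zeta,
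\qquad
\frac{V-1}{z_j-\theta}\ge c\quad\text{if }|z_j-\theta|\ge\kappa.\tag{10}
$$

As $V\ge1/2$, we have $|\log V|\le4w\zeta$. For $0\le l\le t$, each of $V^l$, $V^{-l}$ and $V^l|V-1|/w$ is therefore at most $\Xi:=e^{10J\zeta}$. Since $60J\le L/2$, integrating (9) gives

$$
\|\Xi\|_6\le2e^{10J}.\tag{11}
$$

### B.2 Estimating moments

For the analysis, continue the selection beyond the pool until $t$ labels have been kept. Given $(F,S)$, each label is kept with probability at least $1/4$. By Hoeffding's inequality, the pool is insufficient with conditional probability at most $e^{-t/4}\le e^{-L/2}$.

Given $(F,S)$, the retained labels are iid with density $a_{z_j}f/V$. The conditional law of $F$ given $(S,T_{1:l})$ is thus proportional to

$$
V^{-l}\prod_{i\le l}f(T_i)\,\Pi(dF\mid S).
$$

The network uses the same expression without $V^{-l}$. Hence

$$
\rho_l=\frac{\mathbb E[V^{l+1}\mid S,T_{1:l}]}{\mathbb E[V^l\mid S,T_{1:l}]}.
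$$

We compare this with $\bar\rho_l=\mathbb E[V^{l+1}\mid S]/\mathbb E[V^l\mid S]$.

**Lemma B.1.** *For every square-integrable function $X$ of $(F,Y_{1:n_0})$ and every $l\le t$,*

$$
\big\|\mathbb E[X\mid S,T_{1:l}]-\mathbb E[X\mid S]\big\|_2^2\le2e^{-L/2}\|X\|_2^2.
$$

*Proof.* Implement the selection with independent uniform variables. Let $\mathcal G_i$ be generated by all these variables and $Y_{1:i}$. Then $X_i=\mathbb E[X\mid\mathcal G_i]=\mathbb E[X\mid Y_{1:i}]$ is a martingale.

Fix $k$, and put $i_0=n_0+8tk$ and $i_1=i_0+8t$. Let $\iota$ be the larger of $i_1$ and the index of the $t$-th retained label. This is a stopping time, and $(S,T_{1:l})$ is $\mathcal G_\iota$-measurable. For this $k$, the squared norm in the statement is at most

$$
\|X_\iota-X_{i_0}\|_2^2\le\|X_{i_1}-X_{i_0}\|_2^2+\mathbb E[X^2;\,\iota>i_1].
$$

The last term is at most $e^{-L/2}\|X\|_2^2$. By orthogonality of martingale increments, the average of the first term over $k$ is at most $\|X\|_2^2/K$. ∎

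Let $A$ and $B$ be the conditional means of $V^l$ and $V^l(V-1)/w$ given $S$. Let $A'$ and $B'$ be their conditional means given $(S,T_{1:l})$. Then

$$
\frac{|\rho_l-\bar\rho_l|}w\le\frac{|B'-B|}{A'}+\frac{|B|\,|A'-A|}{AA'}.
$$

By Jensen's inequality, each of $1/A$, $1/A'$ and $|B|$ is bounded by a conditional mean of $\Xi$. Hölder's inequality, Lemma B.1 and (11) yield

$$
\mathbb E|\rho_l-\bar\rho_l|\le we^{CJ-L/4}.
$$

Both ratios lie in $[1/2,3/2]$, and $tw\le2J$. Therefore $E:=\sum_{l<t}|\log(\rho_l/\bar\rho_l)|$ satisfies $\mathbb E[E]\le e^{CJ-L/4}$.

For $i\le J$, the product $\prod_{l<ih}\bar\rho_l$ telescopes to $\mathbb E[V^{ih}\mid S]$. On $\{E\le1\}$, it differs from $\prod_{l<ih}\rho_l$ by at most $2E\,\mathbb E[\Xi\mid S]$. The Cauchy–Schwarz inequality gives

$$
\mathbb E\Big[\Big|\prod_{l<ih}\rho_l-\mathbb E[V^{ih}\mid S]\Big|;\ E\le1\Big]\le2\sqrt{\mathbb E[E]}\,\|\Xi\|_2\le e^{CJ-L/8}.\tag{12}
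$$

### B.3 From moments to a draw

We use a classical Jackson-type kernel. Let $r\ge J/8$ be the largest odd integer with $4r-3\le J$, and let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$. Define

$$
\Phi_r(u)=\frac{\int_{-1}^u(\mathsf T_r(v)/v)^4\,dv}{\int_{-1}^1(\mathsf T_r(v)/v)^4\,dv},\qquad p_J(u)=\Phi_r\big(e^{-8}(u-1)\big).
$$

Since $|\mathsf T_r(v)|=|\sin(r\arcsin v)|$, the integrand is at least $(2r/\pi)^4$ for $|v|\le1/r$, and at most $v^{-4}$ on $[-1,1]$. Hence

$$
|\Phi_r(u)-\mathbf 1\{u\ge0\}|\le\min\{1,C(J|u|)^{-3}\},\qquad|u|\le1.\tag{13}
$$

The polynomial $p_J$ has degree at most $J$ and is bounded by one on $[-1,1]$. Expanding it in Chebyshev polynomials shows that $\sum_i|b_i|\le e^{CJ}$.

On $\{\zeta=1\}$ we have $V^h\in[e^{-8},e^8]$. If also $|z_j-\theta|\ge w/J$, then (10) shows that $V^h-1$ has the sign of $z_j-\theta$ and modulus at least $c|z_j-\theta|/w$. By (13), on $\{\zeta=1\}$,

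$$
\big|p_J(V^h)-\mathbf 1\{\theta\le z_j\}\big|\le C\min\Big\{1,\Big(\frac{w}{J|z_j-\theta|}\Big)^3\Big\}.
$$

The grid has spacing $w/J$, so the right side sums over $j$ to at most $C$.

On $\{\zeta>1\}$ the left side is at most $e^{CJ}\Xi$. By (9), (11) and Cauchy–Schwarz, this event contributes at most $e^{CJ-L/2}$ to its expectation.

Let $H(z)=\Pr(\theta\le z\mid S)$. Clipping cannot increase the distance to $H(z_j)$, and it bounds that distance by one when $E>1$ or the pool is insufficient. Combining these facts with (12) gives

$$
\sum_{j=-J}^J\mathbb E|\widehat H_j-H(z_j)|\le C+e^{CJ-L/8}\le C+1,\tag{14}
$$

provided $c_0$ is small enough.

Finally, let $\theta'=H^{-1}(U)$, with the same $U$ as in Step 4. The pair $(\theta',S)$ has the law of $(\theta,S)$, and $H(z_j)<U$ holds exactly when $z_j<\theta'$. If Step 4 used $H(z_j)$ in place of $\widehat H_j$, its output would be within $w/J+(|\theta'-z_0|-w)_+$ of $\theta'$. Thus, by (9) and (14),

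$$
\mathbb E|\widehat\theta-\theta'|\le\frac wJ\Big(1+\sum_j\mathbb E|\widehat H_j-H(z_j)|\Big)+w\int_1^\infty2e^{-uL}\,du\le\frac{Cw}L.
$$

This coupling bounds the Wasserstein error and proves the theorem. ∎
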